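# Non-Clashing Teaching in Geometric Graphs: Lower Bounds and Exact Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhore, Khazaliya, and Mc Inerney [ICLR 2026] proved that the closed neighborhoods of a unit square graph can be taught in the non-clashing model with four positive examples each. We determine how far this bound can be improved. It is optimal for positive examples, and the optimal bound with both labels is three. Three is also the exact worst-case value for intersection graphs of translates of *any* convex body in the plane, including unit disk graphs. The lower bound is attained by a set of 98 closed neighborhoods whose VC-dimension is only two. If the side lengths of the squares may vary in $[1,1+\varepsilon]$, for any $\varepsilon>0$, then the value returns to four.

In $\mathbb R^d$, we show that translates of every convex body require at least $d+1$ examples in the worst case, and that this is exact for Euclidean balls. Unit cubes can require at least $(9d-1)/8$ examples. For the positive variant, we determine the worst-case value for translates of every convex body in every dimension.

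## 1 Introduction

In machine teaching, a teacher who knows the target concept selects a few labeled examples from which a learner must identify it. Goldman and Mathias [GM96] gave a criterion that prevents the two from using the examples as a code. Among the batch models meeting it, *non-clashing teaching* [KSZ19, FKS+23] uses the fewest examples.

Let $\mathcal C\subseteq 2^X$ be a finite concept class. A *teaching map* $T$ gives each $C\in\mathcal C$ a set $T(C)\subseteq X$ of examples, which are *positive* if they lie in $C$ and *negative* otherwise. It is a *non-clashing teaching map* (NCTM) if $T(C)\cup T(C')$ meets the symmetric difference $C\triangle C'$ for all distinct $C,C'\in\mathcal C$. The least value of $\max_C|T(C)|$ over all NCTMs is the *non-clashing teaching dimension* $\mathrm{NCTD}(\mathcal C)$. Allowing only positive examples defines $\mathrm{NCTD}^+(\mathcal C)$.

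These parameters were studied for balls in graphs in [CCMR24, GKMR25]. Bhore, Khazaliya, and Mc Inerney [BKM26] considered the class $\mathcal N(G)$ of all closed neighborhoods of a graph $G$, and proved upper bounds for two graph classes. For planar graphs, their bounds were $\mathrm{NCTD}\le5$ and $\mathrm{NCTD}^+\le7$. Khazaliya and Kuske [KK26] have since found the optimal values, $2$ and $4$. For *unit square graphs*, the intersection graphs of congruent axis-parallel squares, [BKM26, Theorem 14] gives $\mathrm{NCTD}\le\mathrm{NCTD}^+\le4$. To our knowledge, this has remained the best bound.

One motivation in [BKM26] was the question from [KSZ19] of whether the NCTD can exceed the VC-dimension (VCD), with balls in planar graphs as a candidate. Contrary to a claim in [LL26], it can: for sufficiently large VC-dimension, there are abstract classes whose NCTD is quadratic in it [HS26, BCIM26]. These asymptotic results do not determine the values for the geometric classes considered here.

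### 1.1 Our Contributions

A *convex body* is a compact convex set with nonempty interior. For a convex body $K\subset\mathbb R^d$, a *$K$-graph* is the intersection graph of finitely many translates of $K$. Our main result is:

> For every convex body $K$ in the plane, the maximum of $\mathrm{NCTD}(\mathcal N(G))$ over all $K$-graphs $G$ is exactly $3$.

In Section 2, we prove a lower bound of $d+1$ for every convex body in $\mathbb R^d$ (Theorem 4). For $d\geq2$, it is witnessed by a set of closed neighborhoods of VC-dimension $d$. We also show that the worst-case $\mathrm{NCTD}^+$ is the number of facets of $K-K$ (Theorem 5).

In Section 3, we match the first bound for all planar convex bodies (Theorem 6) and for Euclidean balls (Theorem 9).

In Section 4, we show where these upper bounds stop. Squares of almost equal sizes can require four examples, so the bound of [BKM26] is optimal for them even with negative examples (Theorem 10). The bound $d+1$ fails for unit cubes when $d\ge10$ (Theorem 11), and for one convex body in $\mathbb R^3$ there is no bound at all (Theorem 12). Finally, we give a set of balls in a planar graph with VCD $2$ and NCTD $3$ (Theorem 13). This addresses the closing question of [BKM26] for sets of balls, though not for the class of all balls of a planar graph.

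**Table 1.** Worst-case values for closed neighborhoods in intersection graphs. Squares, rectangles, and cubes are axis-parallel, and $d\ge2$.

| Objects | NCTD | NCTD$^+$ | Theorems |
|---|---|---|---|
| Unit squares | $3$ | $4$ | 4, 5, 6 |
| Translates of a planar convex body $K$ | $3$ | number of sides of $K-K$; unbounded if not a polygon | 4, 5, 6 |
| Squares with sides in $[1,1+\varepsilon]$, or rectangles | $4$ | $4$ | 10 |
| Unit balls in $\mathbb R^d$ | $d+1$ | unbounded | 4, 5, 9 |
| Balls in $\mathbb R^d$ | $d+2$ | unbounded | 5, 9, 10 |
| Unit cubes in $\mathbb R^d$ | between $(9d-1)/8$ and $2d-1$ | $2d$ | 5, 11 |

## 2 Lower Bounds for Translates of a Convex Body

In this section, we construct a concept class that is hard to teach, and then realize it with translates of an arbitrary convex body. We first fix some terminology.

Write $[n]:=\{1,\dots,n\}$. An element of $C\triangle C'$ *distinguishes* $C$ and $C'$. Neither teaching dimension increases when concepts are removed, so lower bounds may be proved on subsets of $\mathcal N(G)$. Following [FKS+23], we also use the minimum $\mathrm{avg}(\mathcal C)$ of $\frac1{|\mathcal C|}\sum_C|T(C)|$ over all NCTMs $T$. Clearly, $\mathrm{avg}(\mathcal C)\le\mathrm{NCTD}(\mathcal C)$.

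The *product* $\mathcal C\times\mathcal C'$ consists of all sets $C\cup C'$ with $C\in\mathcal C$ and $C'\in\mathcal C'$, where the two domains are taken to be disjoint. The *chain* $\mathcal P_n$ is $\{\emptyset,[1],\dots,[n]\}$.

Let $\mathcal B=\{B_C\mid C\in\mathcal C\}$ be a family of pairwise distinct vertex sets of a graph. A vertex $w$ is *constant* if it lies in all or none of them. It is a *copy* of $e\in X$ if $w\in B_C\Leftrightarrow e\in C$ for all $C$. We say that $\mathcal B$ *represents* $\mathcal C$ if every vertex is constant or a copy of an element. It does so *fully* if, in addition, every element has a copy.

**Lemma 1.**

1. *If $\mathcal B$ represents $\mathcal C$, then $\mathrm{NCTD}(\mathcal B)\ge\mathrm{NCTD}(\mathcal C)$. If it does so fully, then the two classes have the same NCTD and the same VCD.*
2. *$\mathrm{avg}(\mathcal C\times\mathcal C')\ge\mathrm{avg}(\mathcal C)+\mathrm{avg}(\mathcal C')$.*
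3. *$\mathrm{avg}(\mathcal P_n)\ge n/(n+1)$.*

*Proof.* For 1, take an NCTM for $\mathcal B$, discard the constant vertices, and replace every other vertex by an element that it copies. This gives an NCTM for $\mathcal C$, and the same replacement preserves shattered sets. For a full representation, it can also be made in the other direction.

For 2, fix $C'$ and restrict the teaching sets of the concepts $C\cup C'$ to the domain of $\mathcal C$. This gives an NCTM for $\mathcal C$. Hence, the teaching sets contain on average at least $\mathrm{avg}(\mathcal C)$ elements of the first domain, and likewise at least $\mathrm{avg}(\mathcal C')$ of the second.

For 3, each $t\in[n]$ is the only element distinguishing some pair of concepts, so it occurs in a teaching set. ∎

For integers $d\ge1$ and $q\ge2$, and an even $m\ge2$, we define the class $\mathcal Z(d,m,q)$ as follows:

1. For each $b\in[q]$, the domain contains a *marker* $a_b$ and *thresholds* $e_{b,i,t}$ for $i\in[d]$ and $t\in[m]$.
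2. For each $b\in[q]$ and $x\in\{0,\dots,m\}^d$, there is a concept
$$C_{b,x}:=\{a_b\}\cup\{e_{b,i,t}\mid t\text{ odd},\ x_i\ge t\}\cup\{e_{b,i,t}\mid t\text{ even},\ x_i<t\}.$$

The concepts with the same $b$ form a *block*. A block is a grid in which successive steps along a line alternately add and remove one element. We call $C_{b,x}$ a *valley* if all coordinates of $x$ are even.

The next lemma starts from the usual count of pairs of concepts that differ in one element [KSZ19, FKS+23]. This count gives almost $d$ examples per concept. At a valley, all of the counted examples are negative, so they do not reveal its block. A related use of a separate component to force positive examples appears, for teaching sets of size one, in the hardness proof of [KK26].

**Lemma 2.** *For every NCTM for $\mathcal Z(d,m,q)$, the sizes of the teaching sets in each block sum to at least $dm(m+1)^{d-1}$. In all but at most one block, they sum to at least*
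$$dm(m+1)^{d-1}+(m/2+1)^d.$$
*In particular,*
$$\mathrm{avg}(\mathcal Z(d,m,q))\ge d-\frac d{m+1}+\Big(1-\frac1q\Big)2^{-d}.\tag{1}$$

*Proof.* Call an example in $T(C_{b,x})$ *local* if it equals $e_{b,i,t}$ for some $i$ and some $t\in\{x_i,x_i+1\}$.

Suppose that $y$ is obtained from $x$ by increasing $x_i$ by one. Then, $C_{b,x}\triangle C_{b,y}=\{e_{b,i,x_i+1}\}$. This element must be in one of the two teaching sets, and it is local there. A concept and one of its local examples determine the pair $\{x,y\}$. There are $dm(m+1)^{d-1}$ such pairs in a block, so its teaching sets contain at least this many local examples in total.

Now let $C_{b,x}$ be a valley. If $t=x_i$, then $t$ is even and $x_i<t$ fails. If $t=x_i+1$, then $t$ is odd and $x_i\ge t$ fails. Thus, the local examples of a valley are negative for it. They are also negative for every concept of another block.

Consequently, two valleys from different blocks that both have only local examples are not distinguished. So, in all but at most one block, each of the $(m/2+1)^d$ valleys has an example that is not local. This proves the second bound. Inequality (1) follows since $m/2+1\ge(m+1)/2$. ∎

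**Lemma 3.** *Let $m=6$ if $d=2$, and $m=d2^d$ otherwise. Then, $\mathcal Z(d,m,2)$ has NCTD $d+1$. If $d\ge2$, then its VCD is $d$.*

*Proof.* We apply Lemma 2. For $d=2$, the $49$ teaching sets of some block have total size at least $84+16=100>2\cdot49$. For other $d$, their average size in some block is at least $d-d/(m+1)+2^{-d}>d$. Hence, the NCTD is at least $d+1$.

Conversely, give $C_{b,x}$ the marker $a_b$ and the thresholds $e_{b,i,x_i+1}$ with $x_i<m$. Markers distinguish concepts in different blocks, and $e_{b,i,x_i+1}$ distinguishes $C_{b,x}$ from $C_{b,y}$ whenever $x_i<y_i$.

The set $\{e_{1,i,1}\mid i\in[d]\}$ is shattered. Suppose that a set $S$ of size $d+1\ge3$ is shattered. It is contained in a concept, so all its elements have the same index $b$. It does not contain $a_b$, since every concept containing a threshold of index $b$ contains $a_b$. Thus, two thresholds in $S$ have the same index $i$.

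Each of these two changes its label once as $x_i$ grows, so block $b$ realizes at most three of their four labelings. The block therefore misses at least $2^{|S|-2}\ge2$ labelings of $S$. The other block supplies only the all-negative labeling, a contradiction. ∎

We now turn to geometry. The translates $K+u$ and $K+v$ intersect if and only if $u-v\in K-K$. So, if $\|\cdot\|$ is the norm with unit ball $K-K$, then a $K$-graph is given by finitely many points, with $u$ and $v$ adjacent if and only if $\|u-v\|\le1$.

A unit vector $z$ is *smooth* if the norm is differentiable at $z$. Its derivative $g_z$ is then the unique linear functional of dual norm $1$ with $g_z(z)=1$, and $g_{-z}=-g_z$. Convex functions are differentiable almost everywhere, so the smooth vectors are dense in the unit sphere. It follows that
$$\|y\|=\sup\{g_z(y)\mid z\text{ smooth}\}\quad\text{for all }y\in\mathbb R^d.\tag{2}$$

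**Theorem 4.** *For every convex body $K\subset\mathbb R^d$, there are a $K$-graph $G$ and a set $\mathcal B\subseteq\mathcal N(G)$ with $\mathrm{NCTD}(\mathcal B)=d+1$. If $d\ge2$, then $\mathrm{VCD}(\mathcal B)=d$. If $d=2$, then $|V(G)|=122$ and $|\mathcal B|=98$.*

*Proof.* By (2), there are smooth vectors $z_1,\dots,z_d$ whose derivatives $g_1,\dots,g_d$ are linearly independent. Let $w_1,\dots,w_d$ be the dual basis of $\mathbb R^d$. For an even $m$ and a small $\eta>0$, take the following points:

1. $c_x:=\eta\sum_ix_iw_i$ for each $x\in\{0,\dots,m\}^d$;
2. $p_{i,t}:=\sigma_tz_i+\eta(t-\frac12)w_i$ for each $i\in[d]$ and $t\in[m]$, where $\sigma_t=1$ for odd $t$ and $\sigma_t=-1$ for even $t$.

Differentiability at $\sigma_tz_i$ gives
$$\|p_{i,t}-c_x\|=1+\sigma_t\eta\big(t-\tfrac12-x_i\big)+o(\eta).$$
There are finitely many such pairs, and $|t-\frac12-x_i|\ge\frac12$. Hence, for small $\eta$, the distance is less than $1$ if $t$ is odd and $x_i\ge t$, or if $t$ is even and $x_i<t$. Otherwise, it is greater than $1$. Moreover, the points $c_x$ are at pairwise distances less than $1$.

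Let $G$ be given by two distant translates of this point set, and let $\mathcal B$ consist of the closed neighborhoods of the points $c_x$ in both. In the $b$-th translate, $p_{i,t}$ is a copy of $e_{b,i,t}$ and each $c_x$ is a copy of $a_b$. So, $\mathcal B$ fully represents $\mathcal Z(d,m,2)$. Choose $m$ as in Lemma 3 and apply Lemma 1. For $d=2$, each translate has $49+12$ points. ∎

For squares, the example has small integer coordinates. Take squares of side $7$ centered at the points of $\{0,\dots,6\}^2$ and at the points $(s,3)$ and $(3,s)$ for $s\in\{-6,-4,-2,8,10,12\}$. Then, add a distant translate of these $61$ squares.

We finish the section with the positive variant. The upper bound below is the extreme-neighbor argument of [BKM26]. The lower bound generalizes the five-vertex wheel that [KK26] used for planar graphs.

**Theorem 5.** *Let $K\subset\mathbb R^d$ be a convex body. If $K-K$ is a polytope with $f$ facets, then the maximum of $\mathrm{NCTD}^+(\mathcal N(G))$ over all $K$-graphs $G$ is $f$. If $K-K$ is not a polytope, then this quantity is unbounded.*

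*Proof.* In the first case, $\|y\|=\max_{j\in[f]}g_j(y)$, where the $g_j$ are the facet functionals. For each $j$, place in $T(N[v])$ a vertex $v_j\in N[v]$ maximizing $g_j$. If $T(N[v])\subseteq N[u]$, then $g_j(w-u)\le g_j(v_j-u)\le1$ for all $w\in N[v]$ and all $j$, and so $N[v]\subseteq N[u]$. Thus, two neighborhoods that $T$ does not distinguish are equal.

For the lower bound, let $S=-S$ be a finite set of smooth vectors with pairwise distinct derivatives. For a polytope, we can take $|S|=f$. Otherwise, (2) shows that $S$ can be arbitrarily large.

If $z,z'\in S$ and $\|z-z'\|=2$, then a functional of dual norm $1$ with value $2$ at $z-z'$ has value $1$ at both $z$ and $-z'$. Hence, $g_z=g_{-z'}$, and so $z'=-z$.

Let $G$ be given by the origin and the points $(\frac12+\delta)z$ for $z\in S$. For small $\delta>0$, its non-adjacent pairs are exactly the antipodal ones. Thus, $N[0]=V(G)$ and $N[u]=V(G)\setminus\{-u\}$ for all $u\ne0$. Every positive NCTM must put all $|S|$ nonzero points in $T(N[0])$. ∎

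## 3 Matching Upper Bounds

In this section, we show that Theorem 4 is tight for all planar convex bodies and for Euclidean balls. Both proofs rank the concepts and teach each one against those ranked no later, as in preference-based teaching [GRSZ17].

**Theorem 6.** *For every convex body $K\subset\mathbb R^2$ and every $K$-graph $G$, we have $\mathrm{NCTD}(\mathcal N(G))\le3$.*

We prove Theorem 6 by shrinking a disk of the norm around each concept as far as possible, and presenting the points on its boundary.

For the next two lemmas, the norm on $\mathbb R^2$ is strictly convex and continuously differentiable away from the origin. We use three standard properties of such norms. The derivatives $g_y$ and $g_{y'}$ are proportional only if $y$ and $y'$ are parallel. The map $z\mapsto g_z$ is a homeomorphism from the unit circle to the dual unit circle. The dual unit disk is strictly convex.

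A *disk* is a set $D(c,r):=\{y\mid\|y-c\|\le r\}$ with $r\ge0$, and a *circle* is the boundary of a disk. The first lemma is a case of the classical monotonicity lemma for normed planes (see [MSW01]).

**Lemma 7.** *For $c\ne0$, the function $z\mapsto\|z-c\|$ strictly increases along both arcs of the unit circle from $c/\|c\|$ to $-c/\|c\|$. In particular, two distinct circles share at most two points.*

*Proof.* If $z$ is not parallel to $c$, then $z-c$ is not parallel to $z$. So, $g_{z-c}$ does not vanish on the tangent direction $\ker g_z$, and the function has a nonzero derivative throughout both open arcs. Its values at their ends are $|1-\|c\||<1+\|c\|$. The last assertion follows by translating and scaling, since distinct concentric circles are disjoint. ∎

**Lemma 8.** *Let $D$ and $D'$ be distinct disks with radii $r>0$ and $r'\le r$. Let $S^+$ and $S^-$ be disjoint finite subsets of $\partial D$ with $S^+\subseteq D'$ and $S^-\cap\operatorname{int}D'=\emptyset$. Then, arbitrarily close to $D$, there is a disk of radius less than $r$ that contains $S^+$ and avoids $S^-$.*

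*Proof.* Assume that $D=D(0,1)$ and $D'=D(c,r')$. If $S^+=\emptyset$, then decrease the radius of $D$ slightly. Otherwise, $A:=\partial D\cap D'$ is nonempty, and so $c\ne0$.

For $z\in A$, we have
$$1\ge r'\ge\|z-c\|\ge g_z(z-c)=1-g_z(c).$$
If $g_z(c)=0$, then $z$ and $z-c$ are distinct unit vectors on the same supporting line, which contradicts strict convexity. Hence,
$$g_z(c)>0\quad\text{for all }z\in A.\tag{3}$$

By Lemma 7, $A$ is a closed arc, possibly a single point, and its points other than its ends lie in $\operatorname{int}D'$. The smallest subarc of $A$ containing $S^+$ has its ends in $S^+$, so it avoids $S^-$. Extend this subarc slightly at both ends to a closed arc $A_1$ that still avoids $S^-$ and on which (3) still holds. Let $a\ne b$ be the ends of $A_1$.

The line through $g_a$ and $g_b$ meets the dual circle only in these two points, and it cuts the dual disk into two closed caps. One cap is the convex hull of $\{g_z\mid z\in A_1\}$. By (3), this cap does not contain the origin, so the origin lies strictly on the other side of the line.

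Choose an affine function $g\mapsto g(u)+s$, with $u\in\mathbb R^2$ and $s\in\mathbb R$, that vanishes on the line and is positive on the side of this cap. Then, $s<0$. Moreover, $g_z(u)+s$ is positive for $z\in S^+$ and negative for $z\in S^-$. Since
$$\|z-\delta u\|-(1+\delta s)=-\delta\big(g_z(u)+s\big)+o(\delta),$$
the disk $D(\delta u,1+\delta s)$ is as required for all small $\delta>0$. ∎

*Proof of Theorem 6.* Let $P$ be the point set defining $G$. After a slight rescaling, no distance equals $1$. Sufficiently small changes to the points and the norm then preserve $G$.

Approximate the norm by $\max_j|h_j(y)|$ for finitely many linear functionals $h_j$, and then by $(\sum_jh_j(y)^k)^{1/k}$ for a large even $k$. Lemmas 7 and 8 apply to the resulting norm. By Lemma 7, three distinct points lie on at most one circle. Perturbing the points one at a time, we may thus assume that they are distinct and that no four lie on a circle.

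Say that $D(c,r)$ *fits* $C\in\mathcal N(G)$ if $\|p-c\|\le r$ for all $p\in C$ and $\|p-c\|\ge r$ for all $p\in P\setminus C$. The disk $D(v,1)$ fits $N[v]$. As $C\ne\emptyset$, compactness gives a disk $D_C$ of minimum radius that fits $C$. Set $T(C):=P\cap\partial D_C$, so that $|T(C)|\le3$.

Let $C\ne C'$, where the radius of $D_{C'}$ is at most that of $D_C$. Suppose that $C$ and $C'$ agree on $T(C)$.

**Case 1:** $D_C=D_{C'}$. Both concepts contain the points of $P$ in the interior of this disk, and neither contains a point outside it. They also agree on its boundary, so $C=C'$, a contradiction.

**Case 2:** $D_C$ has radius $0$. Then, $C$ and $C'$ are distinct singletons, and $T(C)=C$ distinguishes them, a contradiction.

**Case 3:** $D_C\ne D_{C'}$ and $D_C$ has positive radius. As $D_{C'}$ fits $C'$, Lemma 8 applies with $S^+=T(C)\cap C$ and $S^-=T(C)\setminus C$. It gives a smaller disk that contains $S^+$ and avoids $S^-$. If this disk is close enough to $D_C$, then every other point of $P$ stays on the same side of the boundary. So, the smaller disk fits $C$, a contradiction.

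Thus, $T$ is an NCTM. ∎

For Euclidean balls, the upper bounds follow from the standard lifting to a hyperplane arrangement and the known bound for maximum classes [CCMW22, FKS+23]. We include a direct proof.

**Theorem 9.** *If $G$ is an intersection graph of balls in $\mathbb R^d$, then $\mathrm{NCTD}(\mathcal N(G))\le d+2$. If the balls are congruent, then $\mathrm{NCTD}(\mathcal N(G))\le d+1$.*

*Proof.* Increase all radii by the same small amount to remove external tangencies. To a ball $w$ with center $p$ and radius $\rho$, assign the affine function
$$\ell_w(y,\alpha,\beta):=2\langle p,y\rangle+2\rho\alpha+\beta+\rho^2-|p|^2.$$
For a ball $v$ with center $c$ and radius $r$, its value at $(c,r,r^2-|c|^2)$ is $(r+\rho)^2-|p-c|^2$. This is positive if $w\in N[v]$, and negative otherwise. The functions have $n=d+2$ variables. For congruent balls, we fix $\alpha$ to be the common radius, which leaves $n=d+1$. Perturb the constant terms, preserving these signs, so that no $n+1$ of the functions have a common zero.

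For $C\in\mathcal N(G)$, let $Q_C$ be the nonempty polyhedron on which $\ell_w\ge0$ for $w\in C$ and $\ell_w\le0$ for $w\notin C$. Let $\theta_C$ be its point nearest to the origin, and set $T(C):=\{w\mid\ell_w(\theta_C)=0\}$. Then, $|T(C)|\le n$.

Suppose that $|\theta_{C'}|\le|\theta_C|$ and that $C'$ agrees with $C$ on $T(C)$. If $\theta_{C'}\ne\theta_C$, then a short step from $\theta_C$ toward $\theta_{C'}$ stays in $Q_C$ and decreases the norm, which is impossible. So, the two points coincide. Then, $C$ and $C'$ also agree outside $T(C)$, and hence, $C=C'$. ∎

## 4 Lower Bounds for Further Graph Classes

In this section, we use $\mathcal Z(d,m,q)$ and its products to show the limits of the preceding upper bounds. We first let the objects vary in size.

**Theorem 10.**

1. *For every $\varepsilon>0$, there is an intersection graph $G$ of axis-parallel squares with sides in $[1,1+\varepsilon]$ such that $\mathrm{NCTD}(\mathcal N(G))\ge4$. Conversely, $\mathrm{NCTD}^+(\mathcal N(G))\le4$ for every intersection graph $G$ of axis-parallel rectangles.*
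2. *For every $d\ge2$, there is an intersection graph $G$ of balls in $\mathbb R^d$ such that $\mathrm{NCTD}(\mathcal N(G))\ge d+2$.*

*Proof.* For squares, set $d=2$ and assume that $\varepsilon\le1$. By (1), there is an even $m$ with $\mathrm{avg}(\mathcal Z(d-1,m,2))>d-1$. By Lemma 1, for large $n$, the class
$$\mathcal C:=\mathcal Z(d-1,m,2)\times\mathcal P_n\times\mathcal P_n$$
has $\mathrm{avg}(\mathcal C)>d+1$. So, for both lower bounds, it suffices to represent $\mathcal C$. We do so as follows:

1. Carry out the construction of Theorem 4 with this $m$ inside the hyperplane of points with first coordinate $0$. Center a square of side $1$, or a ball of diameter $1$, at each point. For squares, the hyperplane is the vertical axis. In that case, take $\eta m\le\varepsilon/8$, and translate the two blocks by $-(1+\varepsilon/4)$ and $1+\varepsilon/4$. Every $c_x$ is then at distance more than $1$ from all points of the other block.
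2. Replace the object at each $c_x$ by $(n+1)^2$ *central* objects of the same shape, one for each $(j,k)\in\{0,\dots,n\}^2$. The object for $(j,k)$ projects onto $[-\frac12-\delta k,\frac12+\delta j]$ on the first axis. The other coordinates of its center are those of $c_x$.
3. For each $t\in[n]$, add a *wall* in the halfspace $y_1\ge\frac12+\delta(t-\frac12)$, together with its mirror image in the hyperplane $y_1=0$. A square wall has side $1+\varepsilon$, is centered on the first axis, and has a side on the boundary of the halfspace. A ball wall is a very large ball touching that boundary on the first axis.

No distance from a point $c_x$ to another point of step 1 equals $1$. Hence, for small $\delta>0$, step 2 preserves all intersections and non-intersections. For squares, it also keeps the sides in $[1,1+\varepsilon]$.

The two walls for $t$ meet a central object if and only if $j\ge t$ and $k\ge t$, respectively. For squares, this holds because the centers of the central squares have heights of absolute value at most $1+3\varepsilon/8<1+\varepsilon/2$, so the vertical projections always meet. For balls, it holds because growing tangent balls exhaust the open halfspace. Thus, the closed neighborhoods of the central objects fully represent $\mathcal C$.

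For rectangles, we again follow [BKM26]. From $N[v]$, select rectangles with the rightmost left side, the leftmost right side, the highest bottom side, and the lowest top side. A rectangle $u$ meeting these four meets every member of $N[v]$ in both projections, and so $N[v]\subseteq N[u]$. As in Theorem 5, this gives a positive NCTM. ∎

Next, we show that $d+1$ examples are not enough for translates of a cube. The reason is that the blocks need not be far apart. They can be placed along a diagonal, independently in each pair of coordinates.

**Theorem 11.** *For $d\ge2$, the maximum of $\mathrm{NCTD}(\mathcal N(G))$ over all intersection graphs $G$ of axis-parallel unit cubes in $\mathbb R^d$ is at least $d+\lfloor d/2\rfloor/4\ge(9d-1)/8$ and at most $2d-1$.*

*Proof.* For the lower bound, let $\mathcal C$ be the product of $\lfloor d/2\rfloor$ copies of $\mathcal Z(2,m,q)$, with one more factor $\mathcal P_m$ if $d$ is odd. By Lemma 1 and (1), for large $m$ and $q$,
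$$\mathrm{NCTD}(\mathcal C)\ge\mathrm{avg}(\mathcal C)>d+\frac{\lfloor d/2\rfloor}4-\frac14.$$
As the NCTD is an integer, it is at least $d+\lfloor d/2\rfloor/4$. It remains to represent $\mathcal C$.

Let $L:=m+1$, and encode the concept $C_{b,x}$ of $\mathcal Z(2,m,q)$ by the point $(bL+x_1,bL+x_2)$. For $\{i,j\}=\{1,2\}$, the concept encoded by a point $y$ contains $e_{b,i,t}$ if and only if

- $y_i\ge bL+t$ and $y_j\le bL+m$, when $t$ is odd;
- $y_i\le bL+t-1$ and $y_j\ge bL$, when $t$ is even.

Indeed, within block $b$ this is the definition, and a point of any other block violates one of the two inequalities. Encode a member of $\mathcal P_m$ by its size $y$, so that it contains $t$ if and only if $y\ge t$. Concatenation encodes the concepts of $\mathcal C$ by points of $[0,R]^d$, where $R:=(q+1)L$.

Center a cube of side $R$ at each encoding point. For each threshold and each element of the chain, add one more cube of side $R$. Its center has coordinate $a+R$ where the element imposes $y_i\ge a$, coordinate $a-R$ where it imposes $y_i\le a$, and coordinate $0$ elsewhere. This cube is a copy of the element.

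The encoding cubes intersect pairwise, so they are constant. Their closed neighborhoods are distinct, since thresholds distinguish the concepts within a block and every $C_{b,x}$ contains $e_{b,1,1}$ or $e_{b,1,2}$. These neighborhoods therefore represent $\mathcal C$.

For the upper bound, we show that every nonempty $\mathcal F\subseteq\mathcal N(G)$ has a member that at most $2d-1$ vertices distinguish from all the other members. Repeatedly teaching and removing such a member gives an NCTM. Identify each unit cube with its center.

For $i=1,\dots,d-1$ in turn, choose a vertex of $\bigcup\mathcal F$ with the largest $i$-th coordinate, and discard from $\mathcal F$ the members not containing it. Then, do the same for the smallest $i$-th coordinate. This uses at most $2d-2$ vertices. For every remaining $N[v]$ and every $w\in\bigcup\mathcal F$, we now have $|w_i-v_i|\le1$ for all $i<d$. Hence, $w\in N[v]$ if and only if $|w_d-v_d|\le1$.

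Let $p$ be one of the chosen vertices, so that $|p_d-v_d|\le1$ for all remaining $N[v]$. The membership condition reduces to $v_d\ge w_d-1$ if $w_d\ge p_d$, and to $v_d\le w_d+1$ otherwise. Fix one center $v$ for each remaining member, and order the members by $v_d$. Each vertex changes its label at most once along this order. If at least two members remain, then a vertex distinguishing the first from the second distinguishes the first from all the others. ∎

Theorem 6 has no analogue in three dimensions. We adapt the paraboloid construction with which Naszódi and Taschuk [NT10] obtained translates of unbounded VC-dimension.

**Theorem 12.** *There is a convex body $K\subset\mathbb R^3$ such that $\mathrm{NCTD}(\mathcal N(G))$ is unbounded over all $K$-graphs $G$.*

*Proof.* Let $S_1,S_2,\dots$ list the finite sets of positive integers, and let $s_i:=1/(4i)$. Set $p_i:=(s_i,0,1-s_i^2)$ and $c_j:=(0,-s_j,s_j^2)$. Every difference $p_i-c_j$ is an extreme point of the convex body
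$$Q:=\{(x,y,z)\mid|z|\le1-x^2-y^2\},$$
and is isolated among these differences.

Let $A\subseteq Q$ be the union of the closure of $\{\pm(p_i-c_j)\mid i\in S_j\}$ and the Euclidean ball of radius $\frac12$ about the origin. Set $K:=\frac12\operatorname{conv}A$, so that $K-K=\operatorname{conv}A$. An extreme point of $Q$ lies in $\operatorname{conv}A$ only if it lies in $A$. Thus, $p_i$ and $c_j$ are adjacent if and only if $i\in S_j$. The points $c_j$ are pairwise adjacent, as their Euclidean distances are less than $\frac12$.

In the $K$-graph on $p_1,\dots,p_n$ and all $c_j$ with $S_j\subseteq[n]$, the sets $N[c_j]$ represent the product of $n$ copies of $\mathcal P_1$. By Lemma 1, their NCTD is at least $n/2$. ∎

We end by realizing the example of Lemma 3 with balls in the shortest-path metric of a planar graph.

**Theorem 13.** *There is a set $\mathcal B$ of $98$ balls in a connected planar graph with $\mathrm{VCD}(\mathcal B)=2$ and $\mathrm{NCTD}(\mathcal B)=3$.*

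*Proof.* Let $\pi(s):=s\bmod2$. We construct a planar graph as follows:

1. Take the grid graph on $\{0,\dots,6\}^2$ and four *hubs* $h_1^-,h_1^+,h_2^-,h_2^+$, one outside each side.
2. For $\{i,j\}=\{1,2\}$, join each grid vertex $x$ with $x_i=0$ to $h_i^-$, and each one with $x_i=6$ to $h_i^+$, by a new path of length $7+\pi(x_j)$.
3. Attach a pendant path of length $13$ to each hub. The *depth* of a vertex on it is its distance to the hub.
4. Take two copies of this graph, and join the ends of two pendant paths, one in each copy, by an edge.

For each grid vertex $x$ of either copy, $\mathcal B$ contains the ball of radius $20+\pi(x_1)+\pi(x_2)$ centered at $x$.

A route between grid vertices through a hub has length at least $14$, while the grid has diameter $12$. So, distances within a grid are unchanged. Since $|s-s'|+\pi(s')\ge\pi(s)$, with equality for $s'=s$, we obtain
$$\operatorname{dist}(x,h_i^-)=7+x_i+\pi(x_j),\qquad\operatorname{dist}(x,h_i^+)=13-x_i+\pi(x_j).$$
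Hence, the ball at $x$ reaches depth $13-2\lfloor x_i/2\rfloor$ at $h_i^-$ and depth $7+2\lceil x_i/2\rceil$ at $h_i^+$. Both values lie between $7$ and $13$, so the ball avoids the other copy.

Consider the $b$-th copy. For odd $t\in[6]$, the vertices of depths $7+t$ and $8+t$ at $h_i^+$ are copies of $e_{b,i,t}$. For even $t\in[6]$, so are those of depths $14-t$ and $15-t$ at $h_i^-$. Every other vertex has depth at most $7$ or is within distance $12+8$ of all grid vertices, and is therefore a copy of $a_b$. Thus, $\mathcal B$ fully represents $\mathcal Z(2,6,2)$, and Lemmas 1 and 3 apply. ∎

## 5 Conclusion

We determined the worst-case values of both teaching dimensions for closed neighborhoods in unit square graphs and, more generally, in intersection graphs of translates of any planar convex body. Three questions remain open.

1. Our bounds for unit cubes do not match when $d\ge3$. Is the value for $d=3$ four or five, and how fast does it grow with $d$?
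2. Squares and disks of arbitrary sizes both have worst-case NCTD four. Does the same hold for scaled copies of every centrally symmetric planar convex body?
3. Theorems 4 and 13 separate the NCTD from the VCD for selected neighborhoods and balls. Can the two be separated for *all* closed neighborhoods of a unit square graph, or for *all* balls of a planar graph?
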